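# An information matrix for the subgroup classifier in change-plane regressions

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how accurately one linear contrast $c^\top\eta$ of the grouping parameter can be estimated in a change-plane regression, as a function of the distribution of the $r$ grouping variables. The likelihood is discontinuous, so there is no Fisher information. Its place is shown to be taken by the Lewis matrix $\Lambda$ of the grouping variables, which solves a nonlinear moment equation from Banach space theory.

If these variables are nondegenerate with finite means, and the leading one has a bounded conditional density, then no estimator has local worst-case error of smaller order than $\|c\|_{\Lambda^{-1}}/(n\sqrt{\log r})$, whatever $n$ and $r$ are. Conversely, a smoothed Huber-type estimator with a separate bandwidth for each subject attains the order $\sqrt{\log r}\,\|c\|_{\Lambda^{-1}}/n$. With slightly larger bandwidths it gives asymptotically exact $t$ intervals. These upper bounds require a fixed number of bounded regressors, a nonvanishing subgroup effect, a regular density near the plane, errors of finite variance, and an explicit sample-size condition involving third moments of the design. Both logarithms disappear under a kurtosis bound, and the one in the lower bound cannot be removed in general.

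*Keywords:* Confidence interval; Heavy-tailed data; Lewis weights; Nonregular model; Subgroup classifier; van Trees inequality.

## 1 Introduction

When a treatment acts differently in two parts of a population, the rule that separates them is itself of scientific interest. An investigator wants to know whether a given gene enters the rule, how large its coefficient is, and how far a given patient lies from the boundary. Each question concerns one linear contrast of the rule's parameter, with all other directions unknown.

Suppose that $n$ independent copies of $(y,X,Z,U)$ follow the model studied by Liu, Huang, Zhou and Zhang (2024),
$$y=X^\top\alpha^*+Z^\top\beta^*\,\mathbf 1(U_1+W^\top\eta^*\ge0)+\epsilon. \tag{1}$$
Here $X\in\mathbb R^p$, $Z\in\mathbb R^q$, and $U=(U_1,W^\top)^\top\in\mathbb R^r$ is the *grouping variable*; $W$ is their $U_2$. The *grouping parameter* $\eta^*$ has dimension $d=r-1$. The law of $W$ is called the *design*.

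In a regular model, the best accuracy for $c^\top\eta^*$ is read off from the inverse Fisher information, for every design and every $c$. The aim here is a corresponding formula for model (1).

### 1.1 Information about the grouping parameter

For fixed $r$, least squares converges at rate $1/n$ to a compound Poisson functional (Yu and Fan, 2021; Kang et al., 2022). In related nonregular models, Bayes estimators are known to be efficient (Hirano and Porter, 2003; Chernozhukov and Hong, 2004). These limits do not show how the error depends on the dimension or the design.

For growing $r$, Mukherjee, Banerjee and Ritov (2022) obtained the misclassification rate $(r/n)\log(n/r)$ in a model with two constant levels and symmetric errors. Barbier et al. (2019) computed Bayes errors for designs with independent entries when $r$ is proportional to $n$. Both results concern the whole vector.

Two-point bounds, such as the Hellinger information bound of Lin, Martin and Yang (2019), do apply to contrasts. In model (1) they give the order $\sup\{c^\top v:nE|W^\top v|\le1\}$. For a Gaussian design, this is too small by a factor of $\sqrt r$.

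### 1.2 Robust confidence intervals

Smoothing the indicator gives a normal limit (Seo and Linton, 2007). In fixed dimension this can be done at a rate arbitrarily close to $1/n$ (Mukherjee et al., 2020).

Liu et al. (2024) combined smoothing with the Huber loss and gave a Bahadur representation for heavy-tailed errors and growing dimension. Their common bandwidth must satisfy $h\gg\sqrt{r/n}$. The leading term for one coefficient is therefore of order $\sqrt{h/n}\gg r^{1/4}n^{-3/4}$, and it depends on the design through second moments. This leaves open how short a valid interval can be, and whether second moments are the relevant feature of the design.

### 1.3 Main contributions

The relevant feature is the matrix $\Lambda$ that solves
$$\Lambda=E\left[\frac{WW^\top}{(W^\top\Lambda^{-1}W)^{1/2}}\right]. \tag{2}$$
Up to a logarithmic factor, $n^2\Lambda$ plays the role of the information in the sample.

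First, a lower bound of order $\|c\|_{\Lambda^{-1}}/(n\sqrt{\log r})$ is proved for every contrast, every error law and every nondegenerate design with finite mean. It needs only a bounded conditional density for $U_1$. An example shows that the factor $\sqrt{\log r}$ is necessary at this level of generality.

Second, under Assumptions (A1)–(A5) below, a robust estimator attains the order $\sqrt{\log r}\,\|c\|_{\Lambda^{-1}}/n$. With slightly larger bandwidths it has a Bahadur representation and a normal limit. For designs of bounded kurtosis, the upper and lower bounds agree up to constants.

As a consequence, second moments do not determine the rate. Among sub-Gaussian designs with well-conditioned covariance, the minimax rate for one coefficient can be $r^{b}/n$, up to $\sqrt{\log r}$, for any $b\in(0,1/2]$.

### 1.4 Notation and organization of paper

Write $\|\cdot\|$ for the Euclidean or operator norm, $\|v\|_A^2=v^\top Av$, and $\preceq$ for the semidefinite order. The coordinate vectors are $\mathbf e_j$. Ratios such as the one in (2) are zero when $W=0$, and $\operatorname{sgn}(0)=1$. Throughout, $E\|W\|<\infty$ and $W$ is not concentrated on a proper subspace.

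Section 2 gives the lower bound. Section 3 gives the estimator and the minimax theorem, and Section 4 concludes. The proofs are in Appendices A and B.

## 2 Information bound

### 2.1 The information matrix

For positive definite $Q$, put $\Phi(Q)=E[WW^\top/\|W\|_{Q^{-1}}]$.

**Lemma 1** (Lewis, 1978; Cohen and Peng, 2015). *The map $\Phi$ has a unique positive definite fixed point $\Lambda$. For $b>0$, $\Phi(Q)\preceq bQ$ implies $\Lambda\preceq b^2Q$, and $\Phi(Q)\succeq bQ$ implies $\Lambda\succeq b^2Q$.*

Call $\Lambda$ the *Lewis matrix* of the design, and put $R=\|W\|_{\Lambda^{-1}}$. Multiplying (2) by $\Lambda^{-1}$ and taking traces gives $ER=d$. Define
$$\nu=d\sup_{\|v\|_\Lambda=1}E\frac{(W^\top v)^4}{R^3},\qquad \ell=\min\{\nu,\log(ed)\},\qquad D=(ER^3)^{1/2}.$$
The number $\nu$ is a kurtosis of the direction of $W$. One always has $1\le\nu\le d$ and $D\ge d^{3/2}$.

**Example 1.** If the design is invariant under permutations and sign changes of the coordinates, then $\Lambda=(E\|W\|/d)^2I$. For $W\sim N(0,I)$, this gives $\|\mathbf e_1\|_{\Lambda^{-1}}\asymp\sqrt d$, with $\nu<3$ and $D\asymp d^{3/2}$. This is the order that a Euclidean error of $d/n$ suggests. If the coordinates are independent, each a fair sign with probability $\pi_0$ and zero otherwise, then $\|\mathbf e_1\|_{\Lambda^{-1}}\asymp\max\{\sqrt{d/\pi_0},1/\pi_0\}$.

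**Example 2.** Fix $0<b<1$. Let $W=(W_1,VG^\top)^\top$, where $W_1$ is a fair sign, $G\sim N(0,I_{d-1})$, $P(V\le t)=t^b$ on $[0,1]$, and the three are independent. This design is sub-Gaussian with covariance $\asymp I$.

Take $u=d^{b/(1+b)}$ and $Q=\operatorname{diag}(u^{-2},I/d)$. Then $\Phi(Q)$ is diagonal, with first entry
$$E(u^2+dV^2\|G\|^2)^{-1/2}\asymp u^{b-1}d^{-b}=u^{-2}$$
and other entries $\asymp1/d$. Lemma 1 gives $\|\mathbf e_1\|_{\Lambda^{-1}}\asymp d^{b/(1+b)}$.

### 2.2 Nonasymptotic properties

Fix $\alpha^*$, $\beta^*$ and the joint law of $(X,Z,U,\epsilon)$. All of these may be known to the statistician. Let $P_\eta$ be the law of the sample when the grouping parameter is $\eta$, and let
$$\mathcal N=\{\eta:\|\eta-\eta^*\|_\Lambda\le\sqrt d/n\}.$$

**Theorem 1.** *Suppose that $U_1$ has a conditional density given $W$ bounded by $\kappa\ge1$. For all $n$, $d$, $c\ne0$ and every estimator $T$, there is $\eta\in\mathcal N$ such that*
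$$P_\eta\left\{|T-c^\top\eta|>\frac{c_0}{\kappa\sqrt\ell}\,\frac{\|c\|_{\Lambda^{-1}}}{n}\right\}\ge\frac12,$$
*where $c_0>0$ is a universal constant.*

Applied to the midpoint of a confidence interval, Theorem 1 bounds the length of the interval from below.

The proof is an integration by parts along a vector field, as in the multivariate van Trees inequality (Gill and Levit, 1995). The usual argument fails because the likelihood jumps across one hyperplane for each observation. The new step is to use a field that is tangent to all these hyperplanes at once. It is built from the inverse of a barrier Hessian, of the kind that defines the Dikin ellipsoid in linear programming.

The next theorem concerns a trial with a separate threshold in each of $m$ centres and one common binary grouping variable.

**Theorem 2.** *Let $d=m+1$, and let $W$ be uniform on the $2m$ vectors $\mathbf e_j\pm\mathbf e_d$, $j\le m$. Let $U_1\sim N(0,1)$ be independent of $W$. Take $X=Z=1$, $\alpha^*=0$, $\beta^*=1$, $\eta^*=0$ and $|\epsilon|<1/2$. There is a universal constant $C$ such that, for all large $d$, some estimator $T$ satisfies*
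$$\liminf_{n\to\infty}\inf_{\eta\in\mathcal N}P_\eta\left\{|T-\eta_d|\le\frac{C}{\sqrt{\log d}}\frac{\|\mathbf e_d\|_{\Lambda^{-1}}}{n}\right\}\ge0.95.$$

Thus the logarithm in Theorem 1 cannot be reduced in a bound that covers every design and error law.

## 3 Robust subgroup-classifier inference

### 3.1 Robust estimation

The procedure uses the constant $\kappa$ of Section 3.2, a fixed integer $B\ge2$, and two tuning parameters $\lambda$ and $L$.

*Initial estimators.* Keep one value of $\eta$ for each way in which a classifier can split the first $\lfloor n/4\rfloor$ subjects. Let $\mathcal F$ be the set of regression functions with such an $\eta$, and with $\alpha$ and $\beta$ in minimal $1/n$-nets of the balls of radius $\kappa$.

Divide the next $\lfloor n/4\rfloor$ observations into $\lceil24\log|\mathcal F|\rceil$ equal blocks, discarding any remainder. Let $\hat\Delta(g,g')$ be the median of the block means of $(y-g)^2-(y-g')^2$. Let $(\tilde\alpha,\tilde\beta,\tilde\eta)$ be the parameters of a minimizer of $\max_{g'\in\mathcal F}\hat\Delta(g,g')$ over $g\in\mathcal F$. This is a median-of-means tournament (Lugosi and Mendelson, 2020).

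Let $\hat\Lambda$ be the Lewis matrix of the empirical design of these $2\lfloor n/4\rfloor$ observations, or $I$ if that design is degenerate.

*Robust labels.* For each remaining observation, draw an independent $V_i$ uniformly from $[-1,1]$. With $\tau=5\kappa^2$, set
$$S_i=\operatorname{sgn}(Z_i^\top\tilde\beta)\operatorname{sgn}(y_i-X_i^\top\tilde\alpha-\tau V_i),\qquad \hat R_i=\|W_i\|_{\hat\Lambda^{-1}}.$$
Averaged over $V_i$, the second sign equals $\psi_\tau(y_i-X_i^\top\tilde\alpha)/\tau$, where $\psi_\tau(t)=\operatorname{sgn}(t)\min(|t|,\tau)$ is the Huber score.

*Refinement.* Let $K$ be an even $C^2$ function supported on $[-2,2]$, with $K=1$ on $[-1,1]$ and $\int K=0$. Put
$$a=\frac1{6\kappa},\qquad h_k=\frac{\lambda k^4}{n},\qquad m_k=\left\lfloor\frac{n}{4Bk^2}\right\rfloor.$$
Start from $\eta^{(L)}=\tilde\eta$. For $k=L,\dots,1$, take a fresh block $I_k$ of $m_k$ observations and compute
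$$\eta^{(k-1)}=\eta^{(k)}+\frac a{m_k}\sum_{i\in I_k}\frac{\hat\Lambda^{-1}W_i}{\hat R_i}\,S_i\,K\left(\frac{U_{1i}+W_i^\top\eta^{(k)}}{h_k\hat R_i}\right). \tag{3}$$
The output is $\hat\eta=\eta^{(0)}$. There are enough observations to run (3) on $B$ disjoint sets. Let $\bar T$ and $\hat s$ be the mean and standard deviation of the resulting $B$ values of $c^\top\hat\eta$.

Shrinking a window in stages is an established idea; see Lan, Banerjee and Michailidis (2009) and Chen et al. (2024). Three features of (3) matter here.

- The bandwidth of subject $i$ is proportional to $\hat R_i$, which measures the uncertainty in that subject's distance from the plane.
- The flat top of $K$ makes the leading part of the mean update linear near $\eta^*$.
- The condition $\int K=0$ cancels the leading Huber bias, so $\tau$ need not grow even when the errors are skewed.

### 3.2 Asymptotic properties

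Put $\omega=U_1+W^\top\eta^*$. The distribution, the dimension and the contrast may change with $n$, while $\kappa\ge1$ is fixed.

**(A1)** $p,q,\|X\|,\|Z\|,\|\alpha^*\|\le\kappa$, $\ 1/\kappa\le\|\beta^*\|\le\kappa$, and $E(ZZ^\top\mid W)\succeq I/\kappa$.

**(A2)** Given $(X,Z,W)$, the error is independent of $U_1$, with mean zero and variance at most $\kappa$.

**(A3)** The conditional density $f(\cdot\mid X,Z,W)$ of $\omega$ is bounded by $\kappa$ and is $\kappa$-Lipschitz.

**(A4)** There is an event $\mathcal G$, determined by $W$, on which $f(0\mid X,Z,W)\ge1/\kappa$. It satisfies $P(\mathcal G)\ge1/\kappa$ and $E[\mathbf 1_{\mathcal G}WW^\top/R]\succeq\Lambda/\kappa$.

**(A5)** $D(\nu+\log^5n)\log n=o(n)$.

**Remark 1.** The errors may be skewed and heteroskedastic, and $W$ may be discrete, dependent or heavy-tailed. Assumption (A4) holds automatically if the density at the plane is bounded below, as Liu et al. (2024) assume. When $D\asymp d^{3/2}$, (A5) follows from $d^{5/2}\log^6n=o(n)$. If $\nu$ is also bounded, then $d^{3/2}\log^6n=o(n)$ suffices.

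The tuning parameters are required to satisfy
$$\ell\ll\lambda\le\log^2n,\qquad L\gg\log n,\qquad \nu\log n\ll\lambda L^4\ll n/D. \tag{4}$$
Under (A5), a suitable $L$ exists for every such $\lambda$. In particular, $\lambda/\ell$ may diverge arbitrarily slowly.

**Theorem 3.** *Suppose that (A1)–(A5) and (4) hold, and let $c\ne0$. Let $\zeta_k$ be the increment in (3) minus its conditional mean given the past. There are a matrix $M$ and a number $\sigma_n$, determined by the distribution, the contrast, the tuning and the initial sample, such that $\sigma_n\asymp\sqrt\lambda\,\|c\|_{\Lambda^{-1}}/n$ with probability tending to one, and*
$$c^\top(\hat\eta-\eta^*)=\sum_{k=1}^Lc^\top M^{k-1}\zeta_k+o_P(\sigma_n),\qquad \frac{c^\top(\hat\eta-\eta^*)}{\sigma_n}\xrightarrow{\mathcal L}N(0,1).$$
*The interval $\bar T\pm t_{B-1,1-\alpha_0/2}\,\hat s/\sqrt B$ has coverage tending to $1-\alpha_0$ and length $O_P(\sigma_n)$.*

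The interval uses replication in the manner of Ibragimov and Müller (2010), so no density or variance has to be estimated. For a new patient with grouping variable $(u_1,w)$, the choice $c=w$ gives an interval for the margin $u_1+w^\top\eta^*$.

The two bounds can now be combined. For a design $P_W$, let $\mathcal P(P_W,\kappa)$ contain all models (1) that have this design and satisfy (A1)–(A4). Let $\mathcal R_n(P_W,c)$ be the infimum of the $\rho$ for which some estimator satisfies $P(|T-c^\top\eta^*|\le\rho)\ge1-\alpha_0$ throughout $\mathcal P(P_W,\kappa)$.

**Theorem 4.** *For $\kappa\ge6$ and $0<\alpha_0<1/2$, there is $C=C(\kappa,\alpha_0)$ with the following property. For every dimension, design and contrast, and every $n\ge2$ with $n\ge CD(\nu+\log^5n)\log n$,*
$$\frac{1}{C\sqrt\ell}\,\frac{\|c\|_{\Lambda^{-1}}}n\le\mathcal R_n(P_W,c)\le C\sqrt\ell\,\frac{\|c\|_{\Lambda^{-1}}}n.$$

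Theorem 4 gives the exact order when $\nu$ is bounded. For other designs with finite third moments, $\|c\|_{\Lambda^{-1}}/n$ is correct to within a factor of order $\sqrt{\log r}$.

## 4 Conclusion

Under the stated conditions, the Lewis matrix determines the attainable accuracy for each contrast of a change-plane classifier. Smoothing and robustification cost at most a logarithmic factor when each subject receives the appropriate bandwidth.

Some questions remain. For designs of large kurtosis, the two sides of Theorem 4 differ by a factor of $\log r$. Theorem 2 uses bounded errors, so it does not decide whether a logarithm is needed for the least favourable error law. The constants are not sharp, and the tuning uses $\kappa$ and the orders of $\nu$ and $D$. Finally, the initial tournament takes time exponential in $d$. Any initial estimators in the same parameter balls that satisfy Lemma 3 may replace it.

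## Appendix A. Proofs for Section 2

**Proof of Lemma 1.** If $Q\preceq tQ'$, then $\Phi(Q)\preceq\sqrt t\,\Phi(Q')$. Hence $\Phi$ halves distances in the complete metric $\log\inf\{t:Q/t\preceq Q'\preceq tQ\}$, and it has a unique fixed point.

Suppose that $\Phi(Q)\preceq bQ$, and let $t$ be the smallest number with $\Lambda\preceq tQ$. Then $\Lambda=\Phi(\Lambda)\preceq\sqrt t\,bQ$, so $t\le b^2$. The other implication is symmetric. ∎

For Lemma 2 and Theorem 1, change coordinates so that $\Lambda=I$. Put $\theta=W/R$, and define $\mu$ by $\int g\,d\mu=E(Rg)$. Then $\|\theta\|=1$ almost everywhere, and
$$\int\theta\theta^\top d\mu=I,\qquad\int d\mu=d,\qquad\int(\theta^\top v)^4d\mu\le\frac\nu d\|v\|^4. \tag{5}$$

Three facts about a Poisson process $\Pi$ of finite intensity $\delta\mathsf m$ are needed (Last and Penrose, 2017, Chapters 4, 18 and 19). Mecke's formula states that
$$E\sum_{x\in\Pi}g(x,\Pi)=\delta\int Eg(x,\Pi+x)\,d\mathsf m\qquad\text{for }g\ge0.$$
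For bounded $F$, with $\partial_xF=F(\Pi+x)-F(\Pi)$,
$$\frac{d}{d\delta}EF=\int E\,\partial_xF\,d\mathsf m,\qquad \operatorname{Var}F\le\delta\int E(\partial_xF)^2d\mathsf m. \tag{6}$$

**Lemma 2.** *Let $(t_i,\theta_i)$, $0<t_i<1$, be a Poisson process of intensity $\delta\,dt\,d\mu$. Put*
$$w(t)=(1/|t|-1)_+^2,\qquad G=\Big\{I+\sum_iw(t_i)\theta_i\theta_i^\top\Big\}^{-1}.$$
*If $\delta=1/(20\sqrt\ell)$, then $EG\succeq\frac34I$.*

*Proof.* Fix a unit vector $c$.

*Case $\ell=\log(ed)$.* For every $z$, one has $c^\top Gc\ge2c^\top z-z^\top G^{-1}z$. Therefore
$$1-c^\top Gc\le\|c-z\|^2+\sum_i(\theta_i^\top z)^2/t_i^2. \tag{7}$$

A suitable $z$ is produced by random Kaczmarz projections (Strohmer and Vershynin, 2009), taken in a particular order. For an interval $J$, let $Q_J$ be the product of the projections $I-\theta_i\theta_i^\top$ with $t_i\in J$, the smallest $t_i$ being applied last. The number of factors is Poisson with mean $\delta d|J|$. The factors are independent with mean $(1-1/d)I$. Hence $EQ_J=e^{-\delta|J|}I$. Since $\|Q_J\|\le1$,
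$$E\|(Q_J-I)v\|^2\le2\delta|J|\,\|v\|^2. \tag{8}$$

Take $z=Q_{(0,1)}c$. If a point $(t,\theta)$ is added, $z$ becomes $Q(I-\theta\theta^\top)v$, where $Q=Q_{(0,t)}$ and $v=Q_{(t,1)}c$ are independent. For this vector,
$$\theta^\top z=\theta^\top(Q-I)v-(\theta^\top v)\,\theta^\top(Q-I)\theta.$$
By (5) and (8), $\int E(\theta^\top z)^2d\mu\le8\delta t$. Mecke's formula gives
$$E\sum_{t_i\ge1/d}(\theta_i^\top z)^2/t_i^2\le8\delta^2\log d.$$
Some $t_i$ is below $1/d$ with probability at most $\delta$, and $1-c^\top Gc\le1$ always. Thus (7) yields
$$E(1-c^\top Gc)\le3\delta+8\delta^2\log d<1/4.$$

*Case $\ell=\nu$.* Let $\delta$ increase from zero, for as long as $EG\succeq\frac34I$. Put $g_\theta=\theta^\top G\theta$. Adding $(t,\theta)$ decreases $G$ by $G\theta\theta^\top G/\{1/w(t)+g_\theta\}$. By (5), (6) and $\|G\theta'\|^2\le g_{\theta'}$,
$$\int\operatorname{Var}(g_\theta)\,d\mu\le\delta\iint E\frac{(\theta^\top G\theta')^4}{g_{\theta'}^2}\,d\mu(\theta)\,d\mu(\theta')\le\delta\nu.$$
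Chebyshev's inequality gives $\int P(g_\theta<1/2)\,d\mu\le16\delta\nu$.

Now use $1/w(t)\ge t^2$ and $|c^\top G\theta|\le\sqrt{g_\theta}$. Together with the Cauchy–Schwarz inequality, they give
$$\begin{aligned}\frac d{d\delta}E(1-c^\top Gc)&\le\frac\pi2\int E\frac{(c^\top G\theta)^2}{\sqrt{g_\theta}}\,d\mu\\&\le\frac\pi2\Big\{\sqrt2+\int E|c^\top G\theta|\mathbf 1(g_\theta<1/2)\,d\mu\Big\}\le\frac\pi2\big(\sqrt2+4\sqrt{\delta\nu}\big).\end{aligned}$$
For $\delta\le1/(20\sqrt\nu)$, the integral of this bound is less than $0.19$, uniformly in $c$. By continuity, $EG\succeq\frac34I$ holds on the whole range. ∎

**Proof of Theorem 1.** Assume $\|c\|=1$. Put $\delta=1/(20\sqrt\ell)$ and $s=\delta/(32\kappa n)$. Use the prior $\eta=\eta^*+su$ with $u\sim N(0,I)$. By Markov's inequality, $\mathcal N$ has prior probability at least $0.999$.

*Step 1: a more informative experiment.* Let $(\omega_i,W_i)$ be a Poisson process on $\mathbb R\times\mathbb R^d$ of intensity $16n\kappa\,d\omega\,dP_W$, independent of $u$. Reveal its points and the labels $\mathbf 1(\omega_i+sW_i^\top u\ge0)$.

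Keep each point with probability $f(\omega_i\mid W_i)/\kappa$, where $f$ is the conditional density of $U_1+W^\top\eta^*$. In random order, the retained points are a Poisson$(16n)$ number of independent copies of $(U_1+W^\top\eta^*,W)$. Draw $(X,Z,\epsilon)$ from their conditional law, and form $y$ from the label. This reproduces the original sample unless fewer than $n$ points remain. By Chebyshev's inequality, that event has probability less than $0.08$.

It therefore suffices to show, for every randomized estimator $T$ in the new experiment, that
$$P(|T-c^\top u|\le1/30)\le0.35. \tag{9}$$
Indeed, $(0.35+0.08)/0.999<1/2$, and $s/30$ has the required form.

*Step 2: the vector field.* For $W_i\ne0$, put $x_i(u)=\omega_i/(sR_i)+\theta_i^\top u$. For every $u$, the points $(x_i(u),\theta_i)$ form a Poisson process of intensity $(\delta/2)\,dx\,d\mu$. They are therefore independent of $u$. The hyperplanes $\{x_i=0\}$ are locally finite. Given the process and the randomization, $T$ is constant on each cell that they cut out.

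Off the hyperplanes, define the $C^1$ field
$$\xi(u)=G(u)c,\qquad G(u)=\Big\{I+\sum_iw_i\theta_i\theta_i^\top\Big\}^{-1},\qquad w_i=w(x_i(u)).$$
One has $\theta_i^\top G\theta_i\le1/(1+w_i)$. For $|x_i|<1$, also $x_i^{-2}=(1+\sqrt{w_i})^2\le2(1+w_i)$. Hence
$$|\theta_i^\top\xi|\le\sqrt2\,|x_i|,\qquad |w'(x_i)|\,\theta_i^\top G\theta_i\le4\sqrt{w_i}. \tag{10}$$

Differentiation gives
$$\operatorname{div}\xi=-\sum_iw'(x_i)(\theta_i^\top G\theta_i)(\theta_i^\top\xi).$$
The function $w'$ is odd, while $G$ depends only on the pairs $(|x_i|,\theta_i)$. Given these pairs, the signs of the $x_i$ are independent and fair. The cross terms therefore vanish, and
$$E(\operatorname{div}\xi)^2\le16E\sum_iw_i(\theta_i^\top Gc)^2=16E\,c^\top(G-G^2)c\le4.$$
Moreover $E|u^\top\xi|\le1$, because $\xi(u)$ is independent of $u$ and $\|\xi\|\le1$.

*Step 3: integration by parts.* Let $g(u)=\psi_t(c^\top u-T)$ with $t=1/30$. Although $g$ jumps across the hyperplanes,
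$$E(\xi^\top\nabla g)=E\{g\,(u^\top\xi-\operatorname{div}\xi)\}. \tag{11}$$
To see this, multiply $g$ by $\prod_i\min\{1,(|x_i|/\varsigma-1)_+\}$ and by a smooth cutoff of compact support. The product is Lipschitz and vanishes near the hyperplanes, so Gaussian integration by parts applies.

By (10), differentiating the first factor adds at most $3\sum_i\mathbf 1(|x_i|<2\varsigma)$ in absolute value. This has mean $6\delta d\varsigma$. Let $\varsigma\to0$ and then remove the cutoff. Dominated convergence gives (11).

It follows that $E\{\mathbf 1(|T-c^\top u|\le t)\,c^\top Gc\}\le3t$. Since $c^\top Gc\le1$, Lemma 2 gives $P(|T-c^\top u|\le t)\le3t+1/4$, which is (9). ∎

**Proof of Theorem 2.** The matrix $E(WW^\top)/d$ solves (2), with $R=d$. Hence $\|\mathbf e_d\|_{\Lambda^{-1}}=\sqrt d$.

Rounding $y$ reveals the label. For centre $j$, take the smallest $U_1$ with label 1 and $W=\mathbf e_j-\mathbf e_d$. Subtract the largest $U_1$ with label 0 and $W=\mathbf e_j+\mathbf e_d$, and call the difference $A_j$. The centre effect $\eta_j$ cancels.

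Put $n'=n/(2m\sqrt{2\pi})$. As $n\to\infty$, the observations near the $2m$ thresholds, rescaled by $n'$, converge to independent unit Poisson processes, uniformly over $\mathcal N$. Thus the variables $n'(A_j-2\eta_d)$ converge jointly to independent variables $\Gamma_j$ with density $xe^{-x}$.

Apply the maximum likelihood estimator for this location family to the $n'A_j$, and divide by $2n'$. That estimator is continuous and equivariant. Its limiting error $\Delta$ is the unique root below $\min_j\Gamma_j$ of $\sum_j(\Gamma_j-\Delta)^{-1}=m$.

Woodroofe (1972) found the rate $\Delta=O_P\{(m\log m)^{-1/2}\}$ for such families. Here it can be checked directly. Since $E\Gamma_1^{-1}=1$ and $P(\Gamma_1^{-1}>x)\sim1/(2x^2)$, truncation gives
$$\sum_j(\Gamma_j^{-1}-1)=O_P(\sqrt{m\log m}),\quad \sum_j\Gamma_j^{-2}=\{\tfrac12+o_P(1)\}m\log m,\quad\max_j\Gamma_j^{-1}=O_P(\sqrt m).$$
For large $C$ and $m$, the estimating function therefore changes sign between $\pm C/\sqrt{m\log m}$ with probability above $0.95$. Dividing by $2n'$ gives an error of order $\sqrt{d/\log d}/n$. ∎

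## Appendix B. Proofs for Section 3

Constants $C$ depend only on $\kappa$, $B$ and $K$.

**Lemma 3.** *Under (A1)–(A5), with probability tending to one, $\Lambda/2\preceq\hat\Lambda\preceq2\Lambda$ and*
$$\|\tilde\beta-\beta^*\|^2+E_W\big[\mathbf 1_{\mathcal G}\min\{1,|W^\top(\tilde\eta-\eta^*)|\}\big]\le Cd\log n/n. \tag{12}$$

*Proof.* Take $\Lambda=I$ and $t=n/\log^2n$. By (A5),
$$P(\max_iR_i>t)\le nD^2/t^3\to0,\qquad E\{R\mathbf 1(R>t)\}\le D^2/t^2\to0.$$
Apply the matrix Chernoff inequality (Tropp, 2012, Theorem 1.1) to the truncated matrices $R_i\theta_i\theta_i^\top\mathbf 1(R_i\le t)$. Their average lies between $\frac34I$ and $\frac54I$, except with probability $2de^{-n/(Ct)}$. Lemma 1, applied to the empirical design, proves the first claim.

Let $g^*$ be the true regression function, let $\|\cdot\|_2$ be the $L^2(P)$ norm, and put $\varrho^2=Cd\log n/n$. The classifiers have VC dimension at most $d$, so $\log|\mathcal F|\le Cd\log n$. With probability tending to one, every classifier that agrees with the true one on the first $\lfloor n/4\rfloor$ subjects has error at most $Cd\log n/n$ (Blumer et al., 1989). Hence some $g_0\in\mathcal F$ satisfies $\|g_0-g^*\|_2\le\varrho$.

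The variance of $(y-g)^2-(y-g')^2$ is at most $C\|g-g'\|_2^2$. Use Chebyshev's inequality within blocks and Hoeffding's inequality across blocks. Except with probability $1/|\mathcal F|$, all pairs then satisfy
$$\big|\hat\Delta(g,g')-\|g-g^*\|_2^2+\|g'-g^*\|_2^2\big|\le\varrho\|g-g'\|_2.$$
This gives $\max_{g'}\hat\Delta(g_0,g')\le3\varrho^2$. The selected function $\tilde g$ therefore has $\hat\Delta(\tilde g,g_0)\le3\varrho^2$, which forces $\|\tilde g-g^*\|_2\le3\varrho$.

Put $x=W^\top(\tilde\eta-\eta^*)$ and $c_1=1/(2\kappa^2)$. On $\mathcal G$, the conditional density of $\omega$ is at least $1/(2\kappa)$ on $[-c_1,c_1]$. On $|\omega|<\min(|x|,c_1)$, the function $\tilde g$ is constant in $\omega$, whereas $g^*$ jumps by $Z^\top\beta^*$. If $|x|\le c_1/2$, the two classifiers agree on $c_1/2<|\omega|<c_1$. These two regions give
$$C\|\tilde g-g^*\|_2^2\ge E\,\mathbf 1_{\mathcal G}\Big[(Z^\top\beta^*)^2\min(1,|x|)+\{Z^\top(\tilde\beta-\beta^*)\}^2\mathbf 1(|x|\le c_1/2)\Big].$$
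Condition on $W$ and use (A1). The first term bounds the expectation in (12). It follows that $P(\mathcal G,\,|x|\le c_1/2)\ge1/(2\kappa)$, so the second term bounds $\|\tilde\beta-\beta^*\|^2$. ∎

**Proof of Theorem 3.** Condition on an initial sample that satisfies Lemma 3. All bounds below are uniform over such samples.

*Step 1: normalization.* Change coordinates so that $\hat\Lambda=I$, and take $\|c\|=1$. Redefine $R=\|W\|$, $\theta=W/R$ and $\int g\,d\mu=E(Rg)$. Let $\|\cdot\|_\mu$ be the norm of $L^2(\mu)$. Put
$$\chi=\sqrt{\nu/d}\in[d^{-1/2},1],\qquad s=\sqrt\lambda/n,\qquad v_k=\eta^{(k)}-\eta^*.$$
Since $\hat\Lambda\asymp\Lambda$, one has $\int_{\mathcal G}\theta\theta^\top d\mu\succeq I/C$ and $\int\theta\theta^\top d\mu\preceq3I$. Also,
$$\Big\|\int\theta g\,d\mu\Big\|\le C\|g\|_\mu,\quad\|(\theta^\top v)^2\|_\mu\le C\chi\|v\|^2,\quad\|1\|_\mu\le C\sqrt d,\quad\|R\|_\mu\le CD. \tag{13}$$

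Hölder's inequality between the first and fourth moments gives $\int_{\mathcal G}|\theta^\top v|\,d\mu\ge\|v\|/(C\chi)$. Since $\min(1,t)\ge t-t^2$,
$$E[\mathbf 1_{\mathcal G}\min(1,|W^\top v|)]\ge\|v\|/(C\chi)-C\chi D\|v\|^2.$$
The left side is nondecreasing along rays. When $\|v\|$ is a constant multiple of $\chi d\log n/n$, the last term is negligible by (A5). Hence (12) and (4) imply
$$\chi\|v_L\|\le C\nu\log n/n=o(h_L),\qquad Dh_L=o(1). \tag{14}$$

The elementary bound $\sum_{j\ge k}\gamma^{j-k}j^b\le Ck^b$, for fixed $\gamma<1$ and $b\ge0$ and all $k\ge1$, is used repeatedly.

*Step 2: the mean update.* Write $b=Z^\top\beta^*$, $\tilde b=Z^\top\tilde\beta$ and $u=X^\top(\alpha^*-\tilde\alpha)$. Let $\Psi(t)=E\{\psi_\tau(t+\epsilon)\mid X,Z,W\}/\tau$. By Chebyshev's inequality, the slope of $\Psi$ lies between $1/(2\tau)$ and $1/\tau$ on $|t|\le3\kappa^2$.

By (A2) and (A3), the function $t\mapsto E(S\mid\omega=t,W)f(t\mid W)$ is a $\kappa$-Lipschitz function plus $J\mathbf 1(t\ge0)$, where
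$$J=E\big[\operatorname{sgn}(\tilde b)\{\Psi(u+b)-\Psi(u)\}f(0\mid X,Z,W)\mid W\big].$$
If $b$ and $\tilde b$ have different signs, then $|b|\le|\tilde b-b|$. Assumptions (A1) and (A4) therefore give
$$\mathbf 1_{\mathcal G}/C-C\|\tilde\beta-\beta^*\|\le J\le2\kappa.$$
Thus $M=I-a\int J\theta\theta^\top d\mu$ satisfies $0\preceq M\preceq\gamma_0I$ for a constant $\gamma_0\in(0,1)$. Fix $\gamma_0<\gamma_1<\gamma_2<1$.

Let $\varphi(x)=x-\int_0^xK$. This function is odd, vanishes on $[-1,1]$, and has three bounded derivatives. With $x=\theta^\top v$, the identity $\int K=0$ gives
$$E\Big\{SK\Big(\frac{\omega+Rx}{hR}\Big)\Bigm|W\Big\}=-JR\{x-h\varphi(x/h)\}+O(h^2R^2).$$
By (13), the recursion (3) becomes
$$v_{k-1}=Mv_k+N_k(v_k)+\delta_k+\zeta_k, \tag{15}$$
where
$$N_k(v)=ah_k\int J\theta\,\varphi(\theta^\top v/h_k)\,d\mu,\qquad\|\delta_k\|\le CDh_k^2.$$

*Step 3: the noise.* For $i\in I_k$, put $Y_i=\theta_iS_iK\{(\omega_i+W_i^\top v_k)/(h_kR_i)\}$. Let $E_{i-1}$ denote expectation given the earlier observations. Then $\zeta_k=\sum_{i\in I_k}\xi_i$, where $\xi_i=a(Y_i-E_{i-1}Y_i)/m_k$.

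The bounded density implies, for unit vectors $v$ and $j=2,3,4$,
$$\|\xi_i\|\le\frac C{m_k},\qquad E_{i-1}(v^\top\xi_i)^2\le\frac{Ch_k}{m_k^2},\qquad E_{i-1}\|\xi_i\|^j\le\frac{Cdh_k}{m_k^j}. \tag{16}$$

Independently of the data, let the $\bar\xi_i$ be independent copies of $\pm(a/m_k)\,\theta K\{\omega/(h_kR)\}$, with an independent fair sign. They also satisfy (16).

Since $S^2=1$ and $f$ is Lipschitz, $E_{i-1}Y_iY_i^\top$ differs from its value at $v_k=0$ by $\int\theta\theta^\top O(h_kR|\theta^\top v_k|)\,d\mu$. Moreover $\|E_{i-1}Y_i\|\le C\sqrt d\,h_k$. Hence $\Xi_i=E_{i-1}\xi_i\xi_i^\top-E\bar\xi_i\bar\xi_i^\top$ satisfies, in trace norm and operator norm,
$$\|\Xi_i\|_{\rm tr}\le\frac{Ch_k}{m_k^2}(D\|v_k\|+dh_k),\qquad\|\Xi_i\|\le\frac{Ch_k}{m_k^2}(\chi D\|v_k\|+dh_k). \tag{17}$$

Put $z_k=\sum_{j>k}M^{j-k-1}\zeta_j$. The next two steps prove
$$c^\top v_0=c^\top z_0+o_P(s),\qquad P\big(\|v_k\|\le C\sqrt d\,h_k\text{ for }1\le k\le L\big)\to1. \tag{18}$$
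By passing to subsequences, it suffices to treat $\ell=\log(ed)$ and $\ell=\nu$ separately.

*Step 4: the case $\lambda\gg\log(ed)$.* For a fixed unit vector $\theta$ and $k\ge1$, $\theta^\top z_k$ is a martingale sum. Its increments are at most $C/m_k$, and its predictable variation is at most $Ch_k/m_k$. Since $m_kh_k\asymp\lambda k^2$, Freedman's (1975) inequality gives
$$P(|\theta^\top z_k|>th_k)\le2e^{-t\lambda k^2/C},\qquad t\ge1/2.$$
Thus $E\|(|\theta^\top z_k|-h_k/2)_+\|_\mu^2\le Cdh_k^2e^{-\lambda k^2/C}$. By Markov's inequality, with probability tending to one,
$$\|(|\theta^\top z_k|-h_k/2)_+\|_\mu\le h_k/\lambda\quad\text{for all }k\ge1. \tag{19}$$

Put $e_k=v_k-z_k$. Because $\varphi$ is Lipschitz and vanishes on $[-1,1]$,
$$|h_k\varphi(\theta^\top v_k/h_k)|\le C(|\theta^\top z_k|-h_k/2)_++C(\theta^\top e_k)^2/h_k.$$
On the event (19), equations (13) and (15) give
$$\|e_{k-1}\|\le(\gamma_0+C\chi\|e_k\|/h_k)\|e_k\|+Ch_k(1/\lambda+Dh_k).$$
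Downward induction yields
$$\|e_k\|\le\gamma_1^{L-k}\|v_L\|+Ch_{k+1}(1/\lambda+Dh_{k+1}).$$
The induction closes because, by (14), the right side is $o(h_k/\chi)$ uniformly in $k\ge1$. The coefficient of $\|e_k\|$ therefore stays below $\gamma_1$.

At $k=0$, (4) gives $\|e_0\|=O(1/n)=o(s)$. Finally, (19) gives $\|z_k\|\le C\sqrt d\,h_k$, and $1/\chi\le\sqrt d$. This proves (18).

*Step 5: the case $\lambda\gg\nu$.* Here the nonlinear term need not be small in norm. Its contribution to $c^\top v_0$ is controlled through its oddness.

Choose $\varsigma\to0$ so slowly that $\nu/(\varsigma^2\lambda)\to0$ and $\chi\|v_L\|/h_L+Dh_L=o(\varsigma)$. Put $\rho_k=\varsigma h_k/\chi$. The map $N_k$ and its derivative vanish at zero. By (13) and Hölder's inequality,
$$\|\nabla^2N_k\|\le C\chi/h_k,\qquad\|\nabla^3N_k\|\le C\chi^2/h_k^2.$$
Multiply $N_k(v)$ by a fixed smooth function of $\|v\|^2/\rho_k^2$ that equals 1 on $[0,1]$ and 0 on $[2,\infty)$. The resulting odd map $\tilde N_k$ satisfies
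$$\|\nabla^j\tilde N_k\|\le C\varsigma\rho_k^{1-j},\qquad j=1,2,3.$$
In particular, $v\mapsto Mv+\tilde N_k(v)$ is $\gamma_1$-Lipschitz for large $n$.

Define $w_L=0$ and $w_{k-1}=Mw_k+\tilde N_k(w_k)+\zeta_k$. By (16) and the contraction, $E\|w_k\|^2\le Cdh_k/m_k$. Hence
$$\sum_{k\ge1}P(\|w_k\|>\rho_k/2)\le C\nu/(\varsigma^2\lambda)\to0.$$
Outside these events, downward induction in (15) gives
$$\|v_k-w_k\|\le\gamma_1^{L-k}\|v_L\|+CDh_{k+1}^2.$$
For $k\ge1$ this is at most $\rho_k/2$. Thus $\|v_k\|\le\rho_k$ and the cutoff is inactive, which closes the induction. This proves the second part of (18), and it gives $\|v_0-w_0\|=o(s)$.

It remains to bound $c^\top(w_0-z_0)=F(\zeta_L,\dots,\zeta_1)$. The function $F$ is odd. As a function of its argument $\zeta_k$, it satisfies
$$\|\nabla^jF\|\le C\varsigma\gamma_2^k\rho_1^{1-j},\qquad j=1,2,3. \tag{20}$$
Indeed, $w_0$ depends on $\zeta_k$ through $k-1$ contractions. Apply the chain rule, and for $j=1$ subtract $M^{k-1}$ by telescoping. This produces at most $Ck^2$ terms. Each contains a derivative of some $\tilde N_l$ and at least $k-3$ factors of norm at most $\gamma_1$.

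Now use Lindeberg's replacement method. Evaluate $F$ with the increments $\xi_l$ up to observation $i$ and $\bar\xi_l$ afterwards. Let $F_i$ be the average of this value over the $\bar\xi_l$. Then $F_0=0$ by oddness, and the last $F_i$ equals $c^\top(w_0-z_0)$. Moreover,
$$F_i-F_{i-1}=\{H_i(\xi_i)-E_{i-1}H_i(\xi_i)\}+E_{i-1}\{H_i(\xi_i)-H_i(\bar\xi_i)\},$$
where the function $H_i$ is determined by the earlier observations and satisfies (20).

The first terms are martingale differences. Expand $H_i$ to first order at zero and use (16). Their total variance is at most
$$C\sum_km_k\varsigma^2\gamma_2^{2k}\Big(\frac{h_k}{m_k^2}+\frac{dh_k}{m_k^4\rho_1^2}\Big)\le Cs^2\Big(\varsigma^2+\frac\nu{\lambda^2}\Big)=o(s^2).$$

For the second terms, expand to second order. The linear terms vanish because both increments have mean zero. On the event that $\|v_k\|\le\rho_k$ for all $k\ge1$, (16) and (17) bound the sum of their absolute values by
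$$C\sum_km_k\varsigma\gamma_2^k\Big\{\frac{h_k(D\rho_k+dh_k)}{m_k^2\rho_1}+\frac{dh_k}{m_k^3\rho_1^2}\Big\}\le\frac Cn\Big(Dh_1+\frac\nu{\varsigma\lambda}\Big)=o(s).$$
This proves (18).

*Step 6: normality.* Put $\sigma_n^2=\sum_k\sum_{i\in I_k}E(c^\top M^{k-1}\bar\xi_i)^2$. By (16), $\sigma_n^2\le Cs^2$. The term $k=1$ is at least
$$\frac{2a^2h_1}{m_1}\int_{\mathcal G}(c^\top\theta)^2(1/\kappa-\kappa h_1R)\,d\mu\ge s^2/C.$$

By (17) and (18), the predictable variation of $c^\top z_0$ differs from $\sigma_n^2$ by $O_P(s^2\sqrt\nu Dh_1)$. This is $o_P(s^2)$, since $\sqrt\nu Dh_1\le D(\nu+\lambda^2)/n\to0$. The increments of $c^\top z_0$ are at most $C/n=o(s)$.

The martingale central limit theorem (Hall and Heyde, 1980, Corollary 3.1) gives $c^\top z_0/\sigma_n\to N(0,1)$. With (18), this proves the representation and the normal limit. Given the initial sample, the $B$ runs are independent and identically distributed. Hence $\sqrt B(\bar T-c^\top\eta^*)/\hat s$ converges to $t_{B-1}$, and $\hat s=O_P(\sigma_n)$. ∎

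**Proof of Theorem 4.** *Lower bound.* Take $X=Z=1$, $\alpha^*=0$, $\beta^*=1$ and $\eta^*=0$. Let $U_1$ and $\epsilon$ be standard normal, independent of each other and of $W$.

For $\eta\in\mathcal N$, let $\mathcal G=\{|W^\top\eta|\le1\}$. On this event the density at the plane exceeds $1/6$. In the coordinates of (5), for unit $v$,
$$P(\mathcal G^c)\le\int|\theta^\top\eta|\,d\mu\le\frac dn,\qquad\int_{\mathcal G^c}(\theta^\top v)^2d\mu\le\|\eta\|\int R(\theta^\top v)^2d\mu\le\frac{\sqrt\nu D}n.$$
For large $C$, all these models therefore belong to $\mathcal P(P_W,6)$. Theorem 1 gives the lower bound.

*Upper bound.* Suppose that no constant works. For each integer $j$, there is then an instance that satisfies the sample-size condition with $C=j$ and has $\mathcal R_n>j\sqrt\ell\,\|c\|_{\Lambda^{-1}}/n$. This sequence satisfies (A5).

Take $\lambda=\min(j\ell,\log^2n)$ and $L$ as in (4). By Theorem 3, the error of $c^\top\hat\eta$ is $O_P(\sqrt{j\ell}\,\|c\|_{\Lambda^{-1}}/n)$ along every sequence of models from these classes. This is a contradiction. ∎
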